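# The worst-case inversion number of a data-driven satisficing ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $I$ random outcomes are ranked by independent estimates of their satisficing indices, and that each pair is put in the wrong order with probability at most $p$. We ask how the number of wrongly ordered pairs can be distributed, and show that there is a single worst case. This number is dominated in increasing convex order by $W=\sum_{k=1}^{I-1}kB_k$, where the $B_k$ are independent Bernoulli$(p)$ variables, and the law of $W$ is attained. For $p=1/2$, it is the null law of Wilcoxon's signed-rank statistic. We deduce every worst-case tail probability up to a factor depending only on $p$, as well as the exact exponential rate. This rate exceeds that of the known inequalities for U-statistics by a factor $3/2$ near the mean and $2$ at complete reversal. The comparison extends to weighted losses and to rankings monitored in real time. Sample average approximation of the CVaR satisficing index can approach the worst case.

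*Keywords:* Satisficing measure; Ranking; Inversion number; Increasing convex order; Kendall's tau; Sample average approximation

## 1 Introduction

Risk ranking tells a decision maker which hazards to treat first. The satisficing measures of Brown and Sim (2009) suit this task because they reduce an outcome and its target to one index. In Huang (2018), the indices of $I$ outcomes are estimated from batch or streaming data. The loss of the online ranking is its inversion number $\mathcal E$, the number of pairs in the wrong order. Theorem 5.4 of that paper assigns one error probability to every pair and then treats $\mathcal E$ as binomial with $K=\binom I2$ trials.

However, pairs that share an item are dependent, and one bad estimate can invert $I-1$ of them. We therefore ask what law should replace the binomial. *If the estimates are independent and each pair is inverted with probability at most $p$, is there a worst distribution of $\mathcal E$, and what is it?*

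Inversions of independent observations with different distributions have long been studied. Mann (1945) uses them to test for trend. Birnbaum and Klose (1957), following van Dantzig, bound the variance of the two-sample analogue in terms of the pairwise probability. In Stepanov (2026), a variance estimate for Kendall's coefficient is given for non-identically distributed data.

The strongest tail bounds that we know for our question come from U-statistics. The argument of Hoeffding (1963) averages over families of disjoint pairs, and dominates $\mathcal E$ in increasing convex order by
$$
\frac{K}{\lfloor I/2\rfloor}\,\mathrm{Bin}(\lfloor I/2\rfloor,p). \tag{1}
$$
The inequality of Gavinsky et al. (2015), see also Wang et al. (2017), gives
$$
\mathbb P(\mathcal E\ge xK)\le \exp\{-\tfrac I2\,\mathrm{kl}(x,p)\},\qquad p<x\le1, \tag{2}
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Ke (2026) treats heterogeneous kernels on arbitrary graphs, and Ai et al. (2026) treat finite populations. For all pairs of $I$ items, both again have an effective sample size of about $I/2$.

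These arguments do not use the direction of the comparisons, and without it (2) cannot be improved at $x=1$. Indeed, mark each item independently with probability $\sqrt p$ and count the marked pairs. All pairs are then counted with probability $p^{I/2}$. Inversions behave differently, because raising an estimate creates errors on one side of its item and removes errors on the other.

We make three contributions.

1. We prove that $W=\sum_{k<I}kB_k$ is the worst case for every increasing convex loss, every $I$ and every $p$. The main step is a lemma that replaces all comparisons of one item by a single independent Bernoulli variable.
2. We determine the worst tail probability up to a factor independent of $I$ and of the threshold. For large deviations the factor is at most $e+o(1)$, and we find the exact exponent that replaces (2).
3. We show that batch estimates of the satisficing index approach the worst case, and we obtain a bound for online ranking that holds uniformly in time.

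Section 2 fixes notation, and Section 3 states the comparison theorem. Sections 4 and 5 treat batch and online ranking. Section 6 compares the bounds numerically, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Satisficing index

Let $X$ be a bounded loss with target $\tau$, and let $\phi^*:\mathbb R\to\mathbb R$ be nondecreasing and convex. Following Huang (2018), put
$$
\rho_\alpha(X)=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha\,\mathbb E\,\phi^*(X-\eta)\Big\},\qquad
\alpha(X)=\inf\{\alpha\in(0,1]:\rho_\alpha(X)\le\tau\},
$$
with $\inf\emptyset=1$. The satisficing value is $1-\alpha(X)$, so a larger index $\alpha(X)$ means more risk. Sample average approximation (SAA) evaluates the index at the empirical distribution.

For $\phi^*(x)=x_+$, the risk measure is Conditional value-at-risk (CVaR). In that case $\alpha\rho_\alpha(X)$ is the integral over $[0,\alpha]$ of the decreasing quantile function of $X$.

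### 2.2 Increasing convex order

For bounded random variables, $U\le_{\rm icx}V$ means that $\mathbb Ef(U)\le\mathbb Ef(V)$ for every nondecreasing convex $f:\mathbb R\to\mathbb R$. It suffices to check the functions $f(y)=(y-t)_+$. The order implies $\rho_\alpha(U)\le\rho_\alpha(V)$ for every risk measure above. If the means agree, the inequality holds for every convex $f$.

We use two classical inequalities.

* **Harris (1960).** If $D$ is a finite or infinite sequence of independent real variables, then an increasing event and a decreasing event determined by $D$ are nonpositively correlated.
* **Berry–Esseen** (see Shevtsova, 2010). Let $S=\sum_k X_k$ have independent summands and variance $\sigma^2>0$. Its distribution function differs from the normal one with the same mean and variance by at most $\sigma^{-3}\sum_k\mathbb E|X_k-\mathbb EX_k|^3$.

## 3 Model

Label $I\ge2$ items so that their true indices satisfy $\alpha_1<\dots<\alpha_I$. Let $R_1,\dots,R_I$ be independent estimates, which we call *scores*. They may come from any algorithm and may have different distributions.

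**Definition 3.1.** The inversion number is $\mathcal E=\sum_{i<j}\mathbf 1\{R_i>R_j\}$.

This is the loss of Huang (2018, Definition 5.1), with each pair counted once. To cover weighted losses and online ranking, we use a more general model.

**Assumption 3.2.**

(C1) The data $D_1,\dots,D_I$ are independent. Each is a finite or infinite sequence of independent real variables.

(C2) For $i<j$, the error indicator is $A_{ij}=a_{ij}(D_i,D_j)\in\{0,1\}$. The measurable function $a_{ij}$ is coordinatewise nondecreasing in its first argument and nonincreasing in its second. Moreover, $\mathbb EA_{ij}\le p_i$, where $p_i\in[0,1]$.

(C3) The weights $w_{ij}\ge0$ satisfy $\sum_{i<l<j}w_{lj}\le\sum_{i<l<j}w_{il}$ for all $i<j$, where both sums run over $l$.

Scores fit this model with $D_i=R_i$ and $A_{ij}=\mathbf 1\{R_i>R_j\}$. Condition (C3) holds whenever $w_{ij}=u_iv_{j-i}$, with $u,v\ge0$ and $u$ nonincreasing.

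**Example 3.3.** Let $\xi_1,\dots,\xi_{I-1}$ be independent, with $\xi_i\sim\mathrm{Bernoulli}(p_i)$. Put $R_I=I$ and
$$
R_i=\begin{cases}i,&\xi_i=0,\\ 2I-i,&\xi_i=1.\end{cases}
$$
Every later score lies strictly between these two values. Hence $A_{ij}=\xi_i$ for all $j>i$.

Our main theorem says that this example is the worst one.

**Theorem 3.4.** *Under Assumption 3.2,*
$$
\sum_{i<j}w_{ij}A_{ij}\ \le_{\rm icx}\ \sum_{i=1}^{I-1}\Big(\sum_{j>i}w_{ij}\Big)\xi_i ,
$$
*with equality in Example 3.3. In particular, if independent scores satisfy $\mathbb P(R_i>R_j)\le p$ for all $i<j$, then*
$$
\mathcal E\ \le_{\rm icx}\ W:=\sum_{k=1}^{I-1}kB_k,\qquad B_k\ \text{independent Bernoulli}(p). \tag{3}
$$

*Proof.* See Appendix I. ∎

Thus the same scores maximize every risk measure $\rho_\alpha$ of the ranking loss. If all pairwise probabilities equal $p$, we obtain the sharp bound
$$
\operatorname{Var}\mathcal E\le \frac{2I-1}{3}\,Kp(1-p).
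$$
The binomial model can therefore understate the variance by the factor $(2I-1)/3$.

**Example 3.5.** Let $\pi(i)$ be the rank of $R_i$, with ties broken by label. The identity of Durbin and Stuart (1951) states that $\sum_i(\pi(i)-i)^2=2\sum_{i<j}(j-i)A_{ij}$. Under the hypothesis of (3), Spearman's distance therefore obeys the sharp bound
$$
\sum_{i=1}^I(\pi(i)-i)^2\ \le_{\rm icx}\ \sum_{k=1}^{I-1}k(k+1)B_k .
$$

## 4 Batch learning

We now consider a ranking computed once, from a fixed amount of data. Fix $0<p<1$. Let $Q(t)$ be the supremum of $\mathbb P(\mathcal E\ge t)$ over independent scores with $\mathbb P(R_i>R_j)\le p$ for all $i<j$.

### 4.1 Algorithm

Define
$$
\bar P(t)=\inf_{a\ge0}\mathbb E\,(1+a(W-t))_+ .
$$
This is the buffered probability of exceedance of $W$ (Mafusalov and Uryasev, 2018). Each function $y\mapsto(1+a(y-t))_+$ is nondecreasing, convex and at least $\mathbf 1\{y\ge t\}$. Theorem 3.4 and Example 3.3 therefore give
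$$
\mathbb P(W\ge t)\le Q(t)\le\bar P(t). \tag{4}
$$
The objective is piecewise linear in $a$, so its minimum is at zero or at a breakpoint. The following procedure computes it in $O(I^3)$ arithmetic operations.

> **Algorithm 1: Tail bound for the inversion number**
>
> **Input:** $I$, $p$, and an integer $1\le t\le K$.
>
> **Step 1.** Expand $\prod_{k=1}^{I-1}(1-p+pz^k)=\sum_jc_jz^j$.
>
> **Step 2.** For $h=0,\dots,t-1$, compute $m_h=\sum_{j>h}(j-h)c_j$ by cumulative sums.
>
> **Return** $\min\{1,\ \min_h m_h/(t-h)\}$.

### 4.2 Main results

Put $\psi(y)=\log(1-p+pe^y)$ and
$$
J(x)=\sup_{\lambda\ge0}\Big\{\frac{\lambda x}{2}-\int_0^1\psi(\lambda u)\,du\Big\}.
$$

**Theorem 4.1.**

*(i) There is a constant $C_p$, depending only on $p$, such that for all $I$ and $t$,*
$$
\mathbb P(W\ge t)\le Q(t)\le \bar P(t)\le C_p\,\mathbb P(W\ge t).
$$

*(ii) If $p<x<1$ and $t=\lceil xK\rceil$, then $\bar P(t)\le(e+o(1))\,\mathbb P(W\ge t)$ as $I\to\infty$.*

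*(iii) If $p<x\le1$, then*
$$
Q(xK)\le\bar P(xK)\le e^{-(I-1)J(x)},\qquad \lim_{I\to\infty}-\frac1I\log Q(xK)=J(x).
$$
*Moreover, $J(x)>\frac12\mathrm{kl}(x,p)$ and $J(x)\ge\frac32(x-p)^2$. The ratio of $J(x)$ to $\frac12\mathrm{kl}(x,p)$ tends to $3/2$ as $x\downarrow p$ and equals $2$ at $x=1$.*

*Proof.* See Appendix II. ∎

One might hope that estimates of a satisficing index avoid the behavior of Example 3.3. The next result shows that rare large observations produce it.

**Proposition 4.2.** *Fix $I$ and $0<p<1-e^{-1}$. For each large sample size $N$, there are $I$ four-point loss distributions with target zero and strictly increasing CVaR indices such that the following holds. If the items are ranked by SAA from independent samples of size $N$, then, as $N\to\infty$, every pairwise inversion probability tends to $p$ and the law of $\mathcal E$ tends to that of $W$ in total variation.*

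*Proof.* See Appendix III. ∎

For completeness, we also determine the smallest probability of an entirely correct ranking. The lower bound is the path case of Shearer (1985), and a related recursion occurs for nontransitive random variables (Usiskin, 1964). We observe that it is attained by scores that meet the constraint on all pairs.

**Proposition 4.3.** *Let $r_1=1$ and $r_{k+1}=(1-p/r_k)_+$, with $r_{k+1}=0$ if $r_k=0$. Then $1-Q(1)=r_1\cdots r_I$.*

*Proof.* Put $s_0=1$ and $s_k=\mathbb P(R_1\le\dots\le R_k)$. The event $\{R_k>R_{k+1}\}$ is independent of $R_1,\dots,R_{k-1}$, so $s_{k+1}\ge s_k-ps_{k-1}$. Induction gives $s_k\ge r_ks_{k-1}$, and hence $s_I\ge r_1\cdots r_I$.

For equality, let $R_k$ equal $3k+2$ with probability $r_k$ and $3k-2$ otherwise. An inversion occurs only when some $R_k$ is high and $R_{k+1}$ is low. This has probability $r_k(1-r_{k+1})\le p$. Since $R_1$ is always high, the ranking is correct exactly when all scores are high. ∎

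For example, $I=5$ and $p=1/3$ give $r_5=0$. Each pair can then be correct with probability at least $2/3$ while the whole ranking is never correct.

## 5 Online learning

Theorem 3.4 applies at each fixed iteration of any algorithm run separately on independent streams, including stochastic approximation. A real-time ranking, however, is inspected repeatedly. The general model gives one bound for all inspections.

**Assumption 5.1.** The observations $d^i_n$, for $1\le i\le I$ and $n\ge1$, are independent. The score $R^i_n$ is a measurable, coordinatewise nondecreasing function of $d^i_1,\dots,d^i_n$.

The updated SAA index is monotone in this sense for every $\phi^*$ in Section 2.1, since raising an observation raises each empirical $\rho_\alpha$. Let $\mathcal E_n$ be the inversion number at time $n$. Let $\mathcal E^*_T$ count the pairs that are inverted at least once at a time $n\ge T$.

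**Theorem 5.2.** *Under Assumption 5.1, suppose that each pair has probability at most $p$ of ever being inverted at a time $n\ge T$. Then*
$$
\sup_{n\ge T}\mathcal E_n\le\mathcal E^*_T\le_{\rm icx}W .
$$
*Consequently, $\mathbb P(\mathcal E_n\ge xK\text{ for some }n\ge T)\le\bar P(xK)\le e^{-(I-1)J(x)}$ for $p<x\le1$.*

*Proof.* Take $D_i=(d^i_n)_{n\ge1}$ and $A_{ij}=\sup_{n\ge T}\mathbf 1\{R^i_n>R^j_n\}$. These satisfy (C1) and (C2). Apply Theorem 3.4 with unit weights, and then Theorem 4.1(iii). ∎

## 6 Numerical experiments

We take $I=8$ and tolerances of $5,10,15,20$ and $25$ inversions, as in Huang (2018), and set $p=0.1$. The entries of Table 1 are rounded values of exact formulas. The last column applies the optimization of Section 4.1 to Hoeffding's variable (1).

| $t$ | Binomial model | Attained: $\mathbb P(W\ge t)$ | Our bound $\bar P(t)$ | Bound from (1) |
|---|---|---|---|---|
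| 6 | $0.055$ | $0.23$ | $0.45$ | $0.47$ |
| 11 | $4.2\times10^{-5}$ | $4.2\times10^{-2}$ | $8.2\times10^{-2}$ | $9.8\times10^{-2}$ |
| 16 | $9.3\times10^{-10}$ | $4.3\times10^{-3}$ | $8.2\times10^{-3}$ | $1.3\times10^{-2}$ |
| 21 | $5.9\times10^{-16}$ | $2.3\times10^{-4}$ | $4.1\times10^{-4}$ | $3.8\times10^{-3}$ |
| 26 | $3.1\times10^{-24}$ | $1.9\times10^{-6}$ | $3.0\times10^{-6}$ | $1.4\times10^{-4}$ |

*Table 1: Probability of at least $t$ inversions among eight items.*

The binomial model understates attainable error probabilities by up to many orders of magnitude. In every row, our bound is less than twice an attained value, although the constant $C_p$ from the proof is very large.

## 7 Conclusion

Independence of the estimates and a bound on the pairwise error determine a worst law for the ranking loss, namely that of $\sum_{k<I}kB_k$. It gives the exact worst value of every increasing convex loss and the exact large deviation rate.

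Tail probabilities are determined only up to a constant factor. Proposition 4.3 shows that $Q(t)$ can exceed $\mathbb P(W\ge t)$, and we do not know whether their ratio is bounded independently of $p$. The problem with an unrelated bound $p_{ij}$ for each pair also remains open.

## References

Ai, J., Chen, Y., Kuželka, O., and Wang, Y. (2026). Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027.

Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.*, 32:1650–1673.

Birnbaum, Z. W. and Klose, O. M. (1957). Bounds for the variance of the Mann–Whitney statistic. *Ann. Math. Statist.*, 28:933–945.

Brown, D. B. and Sim, M. (2009). Satisficing measures for analysis of risky positions. *Management Sci.*, 55:71–84.

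Dhaene, J. and Goovaerts, M. J. (1996). Dependency of risks and stop-loss order. *ASTIN Bull.*, 26:201–212.

Durbin, J. and Stuart, A. (1951). Inversions and rank correlation coefficients. *J. Roy. Statist. Soc. B*, 13:303–309.

Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms*, 47:99–108.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Huang, W. (2018). Data-driven satisficing measure and ranking. arXiv:1807.00325.

Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: mathematical properties and optimization. *SIAM J. Optim.*, 28:1077–1103.

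Mann, H. B. (1945). Nonparametric tests against trend. *Econometrica*, 13:245–259.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica*, 5:241–245.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.*, 82:862–864.

Stepanov, A. (2026). Kendall correlation coefficient for non-identically distributed variables. arXiv:2603.25055.

Usiskin, Z. (1964). Max-min probabilities in the voting paradox. *Ann. Math. Statist.*, 35:857–862.

Wang, Y., Guo, Z.-C., and Ramon, J. (2017). Learning from networked examples. *Proc. Mach. Learn. Res.*, 76:641–666.

## Appendix I

We first prove the replacement lemma. The variable $X$ represents one item, and $Y_1,\dots,Y_m$ represent the items compared with it. The term $C_b$ is the loss already associated with $Y_b$. The key hypothesis is that $C_b$ never exceeds the total weight of the preceding comparisons.

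**Lemma I.1.** *Let $X,Y_1,\dots,Y_m$ be independent random elements. Let $v_1,\dots,v_m\ge0$, and put $s_0=0$ and $s_b=v_1+\dots+v_b$. Suppose that, for some $p\in[0,1]$ and every $b$,*
$$
C_b=C_b(Y_b)\in[0,s_{b-1}],\qquad A_b=A_b(X,Y_b)\in\{0,1\},\qquad \mathbb EA_b\le p .
$$
*Put $Z_m=C_1+\dots+C_m$. Then every nondecreasing convex $f$ satisfies*
$$
\mathbb Ef\Big(Z_m+\sum_{b=1}^mv_bA_b\Big)\le(1-p)\,\mathbb Ef(Z_m)+p\,\mathbb Ef(Z_m+s_m).
$$

*Proof.* We use induction on $m$, for all $f$ simultaneously. The case $m=0$ is trivial. For $m\ge1$, abbreviate
$$
Z=Z_{m-1},\quad V=Z+\sum_{b<m}v_bA_b,\quad s=s_{m-1},\quad C=C_m,\quad A=A_m,\quad v=v_m .
$$
Then $Z\le V\le Z+s$. The variable $Z$ is independent of $X$, and $Y_m$ is independent of $(X,Z,V)$.

The increment $\Delta(y)=f(y+v)-f(y)$ is nonnegative and nondecreasing. For $c\in[0,s]$, define
$$
l(c)=\mathbb E\Delta(Z+c),\qquad u(c)=\mathbb E\Delta(Z+s+c),\qquad H(X,c)=\mathbb E[\Delta(V+c)\mid X],
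$$
and put $\mu=\mathbb E\Delta(Z+s)\ge0$. We have
$$
l(c)\le H(X,c)\le u(c),\qquad l(c)\le\mu\le u(c).
$$
The first pair of inequalities uses $Z\le V\le Z+s$ and the independence of $Z$ and $X$. The second uses $0\le c\le s$.

Set $\vartheta(c)=(u(c)-\mu)/(u(c)-l(c))\in[0,1]$, with $\vartheta(c)=0$ if the denominator vanishes. On $[l(c),u(c)]$, the convex function $y\mapsto(y-\mu)_+$ lies below its chord. Hence, including in the degenerate case,
$$
(H(X,c)-\mu)_+\le\vartheta(c)\,(H(X,c)-l(c)),\qquad \vartheta(c)\,(u(c)-l(c))=u(c)-\mu. \tag{5}
$$
Conditioning on $(X,Y_m)$ now gives
$$
\begin{aligned}
\mathbb E[A\,\Delta(V+C)]=\mathbb E[A\,H(X,C)]
&\le p\mu+\mathbb E(H(X,C)-\mu)_+\\
&\le p\mu+\mathbb E[\vartheta(C)\Delta(V+C)]-\mathbb E[\vartheta(C)l(C)].
\end{aligned} \tag{6}
$$

Introduce the new test function
$$
\tilde f(y)=\mathbb E\big[(1-\vartheta(C))f(y+C)+\vartheta(C)f(y+C+v)\big].
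$$
It is a mixture of translates of $f$, so it is nondecreasing and convex. Since $f(V+C+vA)=f(V+C)+A\,\Delta(V+C)$, inequality (6) yields
$$
\mathbb Ef(V+C+vA)\le\mathbb E\tilde f(V)+p\mu-\mathbb E[\vartheta(C)l(C)]. \tag{7}
$$
The induction hypothesis, applied to $\tilde f$, gives
$$
\mathbb E\tilde f(V)\le(1-p)\,\mathbb Ef(Z+C)+p\,\mathbb Ef(Z+s+C)+\mathbb E\big[\vartheta(C)\{(1-p)l(C)+p\,u(C)\}\big].
$$
Substitute this into (7). By the identity in (5), the terms containing $\vartheta$ or $\mu$ sum to
$$
p\,\mathbb E[\vartheta(C)(u(C)-l(C))]+p\mu=p\,\mathbb Eu(C)=p\,\mathbb E\Delta(Z+s+C).
$$
Therefore
$$
\mathbb Ef(V+C+vA)\le(1-p)\,\mathbb Ef(Z+C)+p\,\mathbb Ef(Z+C+s+v),
$$
which completes the induction. ∎

**Proof of Theorem 3.4.** *Step 1: separating the two roles of each item.* Let $(D'_1,\dots,D'_I)$ be an independent copy of the data. We claim that
$$
\sum_{i<j}w_{ij}a_{ij}(D_i,D_j)\le_{\rm icx}\sum_{i<j}w_{ij}a_{ij}(D_i,D'_j). \tag{8}
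$$
This step is the standard stop-loss comparison for negatively dependent pairs (see Dhaene and Goovaerts, 1996).

For $k=1,\dots,I$ in turn, replace $D_k$ by $D'_k$ wherever it is a second argument. Conditionally on all variables other than $D_k$ and $D'_k$, this changes $c+g(D_k)+h(D_k)$ into $c+g(D_k)+h(D'_k)$. Here $c$ is constant, $g$ is bounded and nondecreasing, and $h$ is bounded and nonincreasing. For real numbers $g,h,t$,
$$
(g+h-t)_+=\int_{\mathbb R}\mathbf 1\{g>y\}\,\mathbf 1\{h>t-y\}\,dy .
$$
By Harris's inequality, the replacement cannot decrease the expectation of the integrand. This proves (8).

*Step 2: removing one item at a time.* Put
$$
S_i=\sum_{i\le l<j\le I}w_{lj}\,a_{lj}(D_l,D'_j).
$$
Thus $S_1$ is the right side of (8), and $S_I=0$. Fix $i<I$ and condition on $D_{i+1},\dots,D_I$. This leaves the law of $(D_i,D'_{i+1},\dots,D'_I)$ unchanged. For $b=1,\dots,I-i$, write $j=i+b$ and take
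$$
X=D_i,\quad Y_b=D'_j,\quad v_b=w_{ij},\quad A_b=a_{ij}(D_i,D'_j),\quad C_b=\sum_{i<l<j}w_{lj}\,a_{lj}(D_l,D'_j).
$$
Then $\sum_bC_b=S_{i+1}$ and $S_i=S_{i+1}+\sum_bv_bA_b$. Condition (C3) gives $0\le C_b\le s_{b-1}$, and (C2) gives $\mathbb EA_b\le p_i$.

Apply Lemma I.1 and remove the conditioning. We obtain $\mathbb Ef(S_i)\le\mathbb E(T_if)(S_{i+1})$, where
$$
(T_if)(y)=(1-p_i)f(y)+p_i\,f\Big(y+\sum_{j>i}w_{ij}\Big).
$$
Each $T_i$ preserves monotonicity and convexity. Iterating,
$$
\mathbb Ef(S_1)\le(T_{I-1}\cdots T_1f)(0)=\mathbb Ef\Big(\sum_{i<I}\xi_i\sum_{j>i}w_{ij}\Big).
$$
Together with (8), this proves the theorem. ∎

## Appendix II

**Proof of Theorem 4.1.** Passing from a convex comparison to a tail comparison follows the approach of Bentkus (2004). We control the loss in this passage by exponential tilting, as in Bahadur and Ranga Rao (1960). Write $n=I-1$ and $q=1-p$, and let $\varphi$ be the standard normal density.

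*Part (i).* By (4), only the last inequality needs proof. If $t>K$, both sides vanish. If $\mathbb P(W\ge t)\ge1/2$, it holds with constant $2$.

In the remaining case, let $\mathbb P_\theta$ have density proportional to $e^{\theta W}$. As $\theta\to\infty$, this law concentrates on $W=K$. By continuity, we can choose $\theta>0$ with $\mathbb P_\theta(W\ge t)=1/2$.

Put $z=e^{-\theta}$. Under $\mathbb P_\theta$, the $B_k$ are independent with means $\beta_k=p/(p+qz^k)$. Their variances $\nu_k$ satisfy $pqz^k\le\nu_k\le p^{-1}qz^k$. A union bound gives
$$
\frac12\le\sum_{k=1}^n(1-\beta_k)\le\frac1p\sum_{k\ge1}z^k\le\frac1{p\theta},
$$
so $\theta\le2/p$.

Let $\sigma^2=\sum_{k\le n} k^2\nu_k$. The ratio $\sum_{k\le n}k^3z^k/\sum_{k\le n}k^2z^k$ increases with $n$ to $(1+4z+z^2)/(1-z^2)$, which is at most $3/(1-z)$. Since $\theta/(1-z)\le1+\theta$, it follows that
$$
\frac{\theta}{\sigma^2}\sum_{k\le n}k^3\nu_k\le\frac{3(1+\theta)}{p^2}\le\kappa:=\frac9{p^3}.
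$$

Set $Y=\theta(W-t)$. Under $\mathbb P_\theta$, let $m$ be its mean and $s=\theta\sigma$ its standard deviation. Zero is a median, so $|m|\le\mathbb E_\theta|Y|\le s$. By Berry–Esseen, the distribution function of $Y$ is within $\kappa/s$ of that of $N(m,s^2)$.

Put $M=\mathbb Ee^Y$, $g(y)=e^{-y}(1+y)_+$ and $h(y)=e^{-y}\mathbf 1\{y\ge0\}$. Then
$$
\bar P(t)\le M\,\mathbb E_\theta g(Y),\qquad \mathbb P(W\ge t)=M\,\mathbb E_\theta h(Y). \tag{9}
$$
The function $g$ has maximum $1$, integral $e$ and total variation $2$. Hence
$$
\mathbb E_\theta g(Y)\le\min\Big\{1,\ \frac{e}{\sqrt{2\pi}\,s}+\frac{2\kappa}{s}\Big\}\le\min\{1,3\kappa/s\}.
$$

If $s\le60\kappa$, Jensen's inequality conditional on $Y\ge0$ gives
$$
\mathbb E_\theta h(Y)\ge\tfrac12e^{-2s}\ge\tfrac12e^{-120\kappa}.
$$
If $s>60\kappa$, the approximating normal density is at least $\varphi(2)/s>1/(20s)$ on $[0,60\kappa]$. Thus $\mathbb P_\theta(0<Y\le60\kappa)\ge\kappa/s$, and $\mathbb E_\theta h(Y)\ge e^{-60\kappa}\kappa/s$. In both cases, (9) proves the claim with $C_p=2e^{120\kappa}$.

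*Part (ii).* Chebyshev's inequality gives $\mathbb P(W\ge t)\to0$, so the tilt above exists for large $n$. Since $|\mathbb E_\theta W-t|\le\sigma\le n^{3/2}$, we have $\mathbb E_\theta W/K\to x$. Along a subsequence with $n\theta\to0$ or $n\theta\to\infty$, this ratio would tend to $p$ or $1$. Hence $n\theta$ stays in a compact subset of $(0,\infty)$. Consequently, all $\nu_k$ exceed a fixed $\nu>0$, and $\sigma\asymp n^{3/2}$ and $s\asymp n^{1/2}$.

For $|u|\le\pi$, the characteristic function satisfies
$$
|\mathbb E_\theta e^{\mathrm iuW}|\le\exp\Big\{-2\nu\sum_{k\le n}\sin^2(ku/2)\Big\}.
$$
If $|u|\le2\pi/n$, the terms with $k\le n/2$ show that the sum is at least a positive constant times $n^3u^2$. Otherwise the sum is at least $n/2-1/(2|\sin(u/2)|)\ge n/4$.

The Berry–Esseen error $\kappa/s$ tends to zero, so the standardized characteristic function converges pointwise to the normal one. Fourier inversion and dominated convergence then give, uniformly in integers $j$,
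$$
\sigma\,\mathbb P_\theta(W=t+j)=\varphi\big((\theta j-m)/s\big)+o(1).
$$
Summing against $g$ and $h$ on the grid of mesh $\theta\to0$, we obtain
$$
s\,\mathbb E_\theta g(Y)=e\,\varphi(m/s)+o(1),\qquad s\,\mathbb E_\theta h(Y)=\varphi(m/s)+o(1). \tag{10}
$$
Since $\varphi(m/s)\ge\varphi(1)$, part (ii) follows from (9).

*Part (iii).* Put $\Lambda(\lambda)=\int_0^1\psi(\lambda u)\,du$. The $k$th order statistic of $n$ independent uniform variables on $[0,1]$ has mean $k/I$. Jensen's inequality therefore gives $\sum_{k\le n}\psi(\lambda k/I)\le n\Lambda(\lambda)$. Using $(1+y)_+\le e^y$, we get
$$
\bar P(xK)\le\mathbb Ee^{\lambda(W-xK)/I}\le\exp\{-n(\lambda x/2-\Lambda(\lambda))\}.
$$
Optimizing over $\lambda\ge0$ proves the upper bound.

For $x<1$, use the tilt from part (ii) and put $\lambda=I\theta$, which is bounded. Then
$$
\log M=n(\Lambda(\lambda)-\lambda x/2)+O(1)\ge-nJ(x)-O(1).
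$$
Equations (4), (9) and (10) give the matching exponential lower bound. For $x=1$, we have $\mathbb P(W=K)=p^n$ and
$$
J(1)=\sup_{\lambda\ge0}\Big\{-\int_0^1\log(p+qe^{-\lambda u})\,du\Big\}=\log(1/p)=\mathrm{kl}(1,p).
$$

It remains to compare the exponents. Strict convexity and $\psi(0)=0$ give $\Lambda(\lambda)<\psi(\lambda)/2$ for $\lambda>0$. For $x<1$, choosing the $\lambda$ that attains $\mathrm{kl}(x,p)=\sup_\lambda\{\lambda x-\psi(\lambda)\}$ yields $J(x)>\mathrm{kl}(x,p)/2$.

Since $\psi''\le1/4$, we also have $\Lambda(\lambda)\le p\lambda/2+\lambda^2/24$. Hence $J(x)\ge\frac32(x-p)^2$. Finally, $\Lambda'(0)=p/2$ and $\Lambda''(0)=pq/3$, so as $x\downarrow p$,
$$
J(x)\sim\frac{3(x-p)^2}{8pq},\qquad \frac12\mathrm{kl}(x,p)\sim\frac{(x-p)^2}{4pq}. \qquad ∎
$$

## Appendix III

**Proof of Proposition 4.2.** Put $\gamma=-\log(1-p)<1$, and choose constants
$$
0<a_1<\dots<a_I,\qquad a_I+\gamma/2<b_I<\dots<b_1<1/2 .
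$$
For $N\ge3$, let $\varepsilon_N=1-(1-p)^{1/N}$, so that $N\varepsilon_N\to\gamma$. Let $X_i=N/2$ with probability $\varepsilon_N$. Otherwise, let $X_i$ take the values $1,-1,-N$ with conditional probabilities $a_i/2$, $b_i-a_i/2$ and $1-b_i$.

Consider any law on these four points, and put
$$
u=\mathbb E[(1+X)\mathbf 1\{X>0\}],\qquad b=\mathbb P(X\ge-1).
$$
By the quantile formula of Section 2.1, $\alpha\rho_\alpha(X)$ is positive for $0<\alpha\le\mathbb P(X>0)$. For larger $\alpha$, it equals $\min\{u-\alpha,\ u-b-N(\alpha-b)\}$. Thus
$$
\alpha(X)=\min\Big\{u,\ b+\frac{u-b}{N},\ 1\Big\}. \tag{11}
$$
For the true law of $X_i$, we have $u\to a_i+\gamma/2$ and $b\to b_i$. Hence $\alpha(X_i)\to a_i+\gamma/2$, and the true indices are strictly increasing for large $N$.

Let $G_i$ count the observations equal to $N/2$ in sample $i$. These counts are bounded in probability. The indicators $\xi_i=\mathbf 1\{G_i\ge1\}$ are independent Bernoulli$(p)$ variables. For the empirical law, Chebyshev's inequality gives
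$$
u=a_i+G_i/2+o_{\mathbb P}(1),\qquad b=b_i+o_{\mathbb P}(1).
$$
Since $a_i<b_i<1/2$, formula (11) shows that the SAA score is
$$
R_i=(1-\xi_i)a_i+\xi_ib_i+o_{\mathbb P}(1).
$$
For $i<j$, we have $a_i<a_j<b_j<b_i$. Therefore, with probability tending to one, $\mathbf 1\{R_i>R_j\}=\xi_i$ for all $i<j$. On that event $\mathcal E=\sum_{i<I}(I-i)\xi_i$, and this sum has the law of $W$. Both assertions follow. ∎
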